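# On How Much Extra Samples Can Hurt Laplacian-Regularised Reconstruction: Sharp Limits for Smooth and Bandlimited Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph-Laplacian regularised reconstruction (GLR) can become more accurate when noisy samples are discarded. We determine how large this effect can be under white noise of variance $\sigma^2$. Let $\mu$ be the regularisation parameter and let $t=\sigma^2/\mu$. For signals whose covariance is the pseudoinverse of the Laplacian, the worst-case factor by which enlarging a non-empty sample set multiplies the mean squared error, over all connected graphs, is exactly

$$
\Psi(t)=\begin{cases}\coth^2\!\Big(\operatorname{artanh}\sqrt t+\dfrac{\sqrt t}{1-t}\Big),&0<t<1,\\[4pt] 1,&1\le t\le 2,\\[2pt] \dfrac{t^2}{4(t-1)},&t>2.\end{cases}
$$

Under this model, extra samples are therefore harmless on every graph precisely when $\sigma^2/2\le\mu\le\sigma^2$. We also find the exact safe range of $t$ at each sample size, and the asymptotics of its lower end at each graph size. For bandlimited signals on $N$ vertices, the sharp factor by which $m$ samples can beat full observation is $m(N-m+1)/N$. On some weighted graphs a factor of $N/8$ remains even when $\mu$ is tuned optimally.

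## I. Introduction

Measurements on a network are usually available at only some vertices, and they usually contain noise. A standard way to fill in the rest is to fit the observations while penalising variation across edges [2]. This method, graph-Laplacian regularised reconstruction (GLR), has a single parameter $\mu$ and needs no eigendecomposition.

Sripathmanathan, Dong and Bronstein [1] showed that the mean squared error (MSE) of GLR need not fall as samples are added. Under a spectral condition met by large dense Erdős–Rényi graphs, about $\sqrt N$ samples beat all $N$ when $\mu$ and the signal-to-noise ratio (SNR) are small enough. They compute sufficient thresholds for bandlimited signals. They also prove that the effect carries over to every finite-variance signal model, below a model-dependent SNR threshold [1, Proposition 1]. These results leave open how far the thresholds can be raised and how much can be gained by discarding samples.

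Table I lists the closest work. Bayes-optimal reconstruction is monotone in the sample set [3], but it needs the exact noise level. For ridge regression with isotropic Gaussian design, Nakkiran et al. [4] prove that the expected risk is monotone at or above the optimal ridge parameter. Sollich [5] approximates the learning curves of mismatched Gaussian processes and finds error peaks when the assumed noise is too small; see [6] for a survey. Chen and Liu [7] study the choice of $\mu$ under full observation. Richardson [8] observes that Laplacian updates can hurt when the true covariances are negative.

**TABLE I: Studies of whether error decreases with more samples.**

| Reference | Setting | Conclusion |
|---|---|---|
| Chamon and Ribeiro [3] | Bayes-optimal reconstruction | Monotone |
| Nakkiran et al. [4] | Isotropic ridge, random design | Monotone if optimally or over-regularised |
| Sollich [5] | Mismatched Gaussian process | Approximate curves with peaks |
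| Sripathmanathan et al. [1] | Least squares and GLR | For GLR, sufficient conditions for non-monotonicity |
| **This paper** | **GLR, white noise, two signal models** | **Exact worst case over graphs** |

In this paper we find the exact limits for GLR. We begin with the *smooth* model, in which the signal covariance is the pseudoinverse of the Laplacian. This is the model that GLR implicitly assumes [1], [9]. We then return to the bandlimited model of [1]. Noise is white throughout. Our contributions are:

1. For smooth signals, the exact worst-case gain $\Psi(\sigma^2/\mu)$ from discarding samples (Theorems 1 and 2). Under-regularising by a factor of up to two is always safe. Over-regularising by any factor is unsafe on some tree, in contrast with isotropic ridge regression.
2. A proof that the example of [1], namely $\sqrt N$ samples on an Erdős–Rényi graph, is asymptotically extremal for smooth signals when $\sigma^2/\mu>2$ and $\mu$ is suitably scaled (Theorem 2).
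3. For smooth signals, the exact safe range of $\sigma^2/\mu$ at each sample size (Theorem 3), and its lower end $1-(2+o(1))/\ln N$ on $N$-vertex graphs (Theorem 4).
4. For bandlimited signals, sharp limits on the gain over full observation and on the values of $\mu$ that allow any gain (Theorem 5). A weighted example shows that a gain of order $N$ survives optimal tuning (Proposition 1).

## II. Background and Problem Formulation

### A. Graphs and graph signals

All graphs are connected and undirected, with vertex set $\mathcal N$ of size $N\ge2$ and edge weights $\gamma_{jl}\ge0$. The combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and a fixed orthonormal eigenbasis $u_1,\dots,u_N$.

We observe entries of $y=x+\sigma\epsilon$, where $\sigma>0$. The noise $\epsilon$ is independent of $x$, with mean zero and covariance $I$. The signal has mean zero and follows one of two models:

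- *smooth:* $\operatorname{Cov}(x)=L^\dagger$;
- *$k$-bandlimited:* $\operatorname{Cov}(x)=\sum_{j\le k}u_ju_j^T$.

Gaussianity is not required.

### B. Notation for sampling

Sample sets are always non-empty. We write $\Pi_{\mathcal S}$ for the coordinate projection onto $\mathcal S$, $\delta_i$ for the $i$th standard basis vector, and $\preceq$ for the positive semidefinite order. For $\mu>0$, let

$$W_{\mathcal S}=\Pi_{\mathcal S}/\mu,\qquad C_{\mathcal S}=(L+W_{\mathcal S})^{-1}.$$

We use four standard properties of $C=C_{\mathcal S}$.

- **(P1)** $C$ has positive entries, and $C_{\mathcal S}\le C_{\mathcal T}$ entrywise if $\mathcal T\subseteq\mathcal S$.
- **(P2)** $\sum_{j\in\mathcal S}C_{ij}=\mu$ for every $i$.
- **(P3)** $C_{ij}C_{jl}\le C_{il}C_{jj}$ for all $i,j,l$.
- **(P4)** $CW_{\mathcal S}C\preceq C$.

An irreducible positive definite matrix with non-positive off-diagonal entries has an entrywise positive inverse [10, Ch. 6]. Together with $C_{\mathcal T}-C_{\mathcal S}=C_{\mathcal T}(W_{\mathcal S}-W_{\mathcal T})C_{\mathcal S}$, this gives (P1). It also gives (P3), because $C_{il}-C_{ij}C_{jl}/C_{jj}$ is the limit of $[(C^{-1}+w\delta_j\delta_j^T)^{-1}]_{il}$ as $w\to\infty$. Properties (P2) and (P4) follow from $L\mathbf 1=0$ and $L\succeq0$.

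### C. Reconstruction method

GLR returns

$$\hat x=\arg\min_f\ \sum_{j\in\mathcal S}(f_j-y_j)^2+\mu f^TLf=C_{\mathcal S}W_{\mathcal S}\,y,$$

so its error is

$$\hat x-x=-C_{\mathcal S}Lx+\sigma C_{\mathcal S}W_{\mathcal S}\epsilon.\tag{1}$$

Let $e_{\mathcal S}(i)=\mathbb E(\hat x_i-x_i)^2$ and $\mathrm{MSE}_{\mathcal S}=\sum_ie_{\mathcal S}(i)$.

Under the smooth model the key parameter is

$$t=\sigma^2/\mu.$$

At $t=1$, GLR is the posterior mean for Gaussian noise and the Gaussian prior with precision $L$, taken flat on constants. Values $t<1$ are over-regularised and values $t>1$ are under-regularised. A signal covariance $\nu L^\dagger$ is covered by rescaling, with $t=\sigma^2/(\nu\mu)$.

### D. Problem setting

**Definition 1.** For $\mathcal T\subseteq\mathcal S$, the *gain* from discarding $\mathcal S\setminus\mathcal T$ is $\mathrm{MSE}_{\mathcal S}/\mathrm{MSE}_{\mathcal T}$. We call $\mathcal T$ *better than* $\mathcal S$ if the gain exceeds one. For a given graph, $\mu$ and $\sigma$, GLR is *monotone* if no sample set is better than one of its supersets.

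As in [1], the two sets share the same $\mu$. The only exception is Proposition 1.

## III. Main Theoretical Results

### A. Overview and proof approaches

Each of our limits consists of an inequality valid on all graphs and a construction showing that it cannot be improved. Table II gives the correspondence.

**TABLE II: Structure of the results.**

| Model | Comparison | Limit | Extremal graphs |
|---|---|---|---|
| Smooth | Any nested sets | Theorems 1, 2 | Trees; Erdős–Rényi graphs |
| Smooth | Sizes $m$ and $m+1$ | Theorem 3 | Paths with leaves; stars |
| Smooth | Fixed $N$ | Theorem 4 | Paths with leaves |
| Bandlimited | Sizes $m$ and $N$ | Theorem 5 | Weighted paths; complete graphs |

Positive semidefiniteness alone gives a baseline for the smooth model. Diagonalising $L$ and $W_{\mathcal S}$ simultaneously shows that the error covariance lies between $(L+W_{\mathcal S}/t)^{-1}$ and $\omega(t)$ times that matrix, where $\omega(t)=(1+t)^2/(4t)$ is the Kantorovich constant. The gain is thus at most $\omega(t)$, which exceeds one for every $t\ne1$. To obtain the exact value we also use the signs of the entries of $L$.

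### B. General results

The first lemma expresses the error through $C_{\mathcal S}$. Its trace form is standard [5, Eq. (7)].

**Lemma 1.** Assume the smooth model. Let $a=C_{\mathcal S}\delta_i$ and $g(s)=[(L+sW_{\mathcal S})^{-1}]_{ii}$. Then

$$e_{\mathcal S}(i)=a_i+(t-1)\,a^TW_{\mathcal S}a=g(1)-(t-1)g'(1).\tag{2}$$

If unsampled leaves are attached to $i$ by edges of weight one, the errors at the old vertices are unchanged and each new leaf has error $e_{\mathcal S}(i)+1$.

*Proof.* By (1), the error covariance is $C_{\mathcal S}(L+tW_{\mathcal S})C_{\mathcal S}=C_{\mathcal S}+(t-1)C_{\mathcal S}W_{\mathcal S}C_{\mathcal S}$, which gives (2).

In the enlarged graph, consider $(L+sW_{\mathcal S})f=\delta_l$ and a new leaf $j$. If $l$ is an old vertex, the equation at $j$ reads $f_j=f_i$, so the leaves drop out of the other equations. If $l=j$, it reads $f_j=f_i+1$, and $f_i=g(s)$ by symmetry of the inverse. Now apply (2). ∎

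An increase in error at one vertex can therefore be turned into an increase in MSE by attaching enough leaves there.

The second lemma reduces a question on an arbitrary graph to one on an interval. It combines the ground-state identity with the level sets of a ratio of two solutions. This technique comes from the theory of optimal Hardy inequalities [11], [12].

**Lemma 2.** Let $A=L+W$ with $W$ diagonal and non-negative. Let $a,b$ be positive vectors, and put

$$h_j=b_j/a_j,\qquad q_j=a_j(Ab)_j-b_j(Aa)_j.$$

Suppose that $q_o\le J$ for one vertex $o$, and that $q_j\le0$ for all $j\ne o$. Then $\max_jh_j=h_o$, and every Lipschitz function $F$ on $[0,h_o]$ satisfies

$$\sum_jW_{jj}a_j^2F(h_j)^2\le\sum_ja_j(Aa)_jF(h_j)^2+J\int_0^{h_o}F'(z)^2\,dz.\tag{3}$$

*Proof.* We have $q_j=\sum_l\gamma_{jl}a_ja_l(h_j-h_l)$. These numbers sum to zero, so $J\ge0$. Summing over a level set gives

$$\Phi(z):=\sum_{j,l:\ h_l\le z<h_j}\gamma_{jl}a_ja_l(h_j-h_l)=\sum_{j:\ h_j>z}q_j\le J.$$

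At $z=h_o$ the last sum is non-positive. Hence no edge leaves $\{j:h_j>h_o\}$, and this set is empty by connectivity.

Let $f_j=a_jF(h_j)$. Expanding the quadratic form gives

$$f^TAf=\sum_ja_j(Aa)_jF(h_j)^2+\sum_{j,l:\ h_l<h_j}\gamma_{jl}a_ja_l\big(F(h_j)-F(h_l)\big)^2.$$

By Cauchy–Schwarz, $(F(h_j)-F(h_l))^2\le(h_j-h_l)\int_{h_l}^{h_j}F'^2$. The second sum is therefore at most $\int_0^{h_o}\Phi F'^2\le J\int_0^{h_o}F'^2$. Finally, $f^TWf\le f^TAf$. ∎

### C. Smooth signals and arbitrary nested sets

#### 1) Characterisation

For $0<t<1$, let

$$\Lambda=\operatorname{artanh}\sqrt t+\frac{\sqrt t}{1-t}.$$

Define $\Psi(t)=\coth^2\Lambda$ for $t<1$, $\Psi(t)=1$ for $1\le t\le2$, and $\Psi(t)=t^2/(4(t-1))$ for $t>2$.

**Theorem 1.** Assume the smooth model. For every graph, every $\mu>0$, all sample sets $\mathcal T\subseteq\mathcal S$ and every vertex $i$,

$$e_{\mathcal S}(i)\le\Psi(t)\,e_{\mathcal T}(i).$$

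In particular, $\mathrm{MSE}_{\mathcal S}\le\Psi(t)\,\mathrm{MSE}_{\mathcal T}$.

*Proof Sketch.* We split the quadratic term in (2) between old and new samples. For $t\ge1$, the old samples are handled by (P1) and the new ones by Cauchy–Schwarz. For $t<1$, the quadratic term has a negative sign, and Lemma 2 limits how much of it can be lost. The full proof is in Appendix A. ∎

#### 2) Existence

**Theorem 2.** Assume the smooth model, and fix $t$.

**(a)** If $0<t<1$, there are unweighted trees, parameters $\mu$ and sets $\mathcal T\subset\mathcal S$ whose gain is arbitrarily close to $\Psi(t)$.

**(b)** If $t>2$, fix $p\in(0,1)$ and take an Erdős–Rényi graph $G(N,p)$ with $\mu=t/((t-2)Np)$. Let $m\to\infty$ with $m=o(N)$. Then $\mathrm{MSE}_{\mathcal N}/\mathrm{MSE}_{\mathcal T}\to\Psi(t)$ in probability, uniformly over all sets $\mathcal T$ of size $m$.

*Proof Sketch.* For (a) we take a long sampled path with sampled leaves at one end, and add a large cluster of samples at the other. This changes the scaled error at the first end from $\frac t2\tanh\Lambda$ to $\frac t2\coth\Lambda$. Part (b) is a spectral computation. The full proof is in Appendix B. ∎

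**Corollary 1.** Under the smooth model, the supremum of the gain over all graphs, nested sample sets and parameters with $\sigma^2/\mu=t$ equals $\Psi(t)$. GLR is monotone in all these cases if and only if $1\le t\le2$.

Corollary 1 caps the threshold of [1, Proposition 1] for this model. Here $\mathrm{SNR}=\operatorname{tr}(L^\dagger)/(N\sigma^2)$. If a subset is better at every SNR below some threshold, then that threshold is at most $\operatorname{tr}(L^\dagger)/(2N\mu)$.

Table III compares the exact gain with the baseline. Mild over-regularisation breaks monotonicity, but only slightly: as $t\uparrow1$, we have $\Psi(t)-1\sim(1-t)\,e^{1-2/(1-t)}$.

**TABLE III: The exact worst-case gain and the Kantorovich bound (rounded).**

| $t$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\Psi(t)$ | 2.87 | 1.42 | 1.041 | 1.0003 | 1 | 1 | 1.33 | 2.78 |
| $\omega(t)$ | 3.03 | 1.56 | 1.125 | 1.0208 | 1 | 1.125 | 1.56 | 3.03 |

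**Remark 1.** The proof of Theorem 1 uses only that $L$ is irreducible and positive semidefinite, with non-positive off-diagonal entries. The theorem therefore also holds when the normalised Laplacian replaces $L$ in both the regulariser and the signal model.

**Remark 2.** The vertex-wise bound has a reading with no random signal. Since $\max\{(a^TLx)^2:x^TLx\le1\}=a^TLa$, the quantity $e_{\mathcal S}(i)$ is also the worst-case error at $i$ over all fixed signals with $x^TLx\le1$.

**Remark 3.** The smooth model is an average of the bandlimited models of [1]. Give bandwidth $k\in\{2,\dots,N\}$ probability $\lambda_2(\lambda_k^{-1}-\lambda_{k+1}^{-1})$, with $\lambda_{N+1}^{-1}=0$. The resulting covariance is $\lambda_2L^\dagger+u_1u_1^T$, and the constant component does not affect (1). So Theorem 1, with $t=\sigma^2/(\mu\lambda_2)$, also bounds the MSE of [1] averaged over these bandwidths.

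### D. Smooth signals and a single extra vertex

#### 1) Characterisation

**Lemma 3.** Assume the smooth model. Let $|\mathcal S|=m$ and $v\notin\mathcal S$. Put $c=C_{\mathcal S}\delta_v$ and $d=C_{\mathcal S}W_{\mathcal S}c$. Then

$$e_{\mathcal S\cup\{v\}}(i)-e_{\mathcal S}(i)=\frac{c_i^2}{\mu+c_v}\big[(t-1)D_i-1\big],\qquad D_i=\frac{\mu+d_v}{\mu+c_v}-\frac{2d_i}{c_i},\tag{4}$$

and

$$-2m<D_i\le\frac{(\sqrt{m+1}-\sqrt2)^2}{m}.\tag{5}$$

*Proof.* See Appendix C. ∎

#### 2) Existence

Both ends of (5) are sharp, which determines the safe range at each sample size.

**Theorem 3.** Assume the smooth model, and fix $m\ge1$ and $t>0$. Adding a vertex to a sample set of size $m$ never increases the MSE, on any graph and for any $\mu$, if and only if

$$1-\frac1{2m}\ \le\ t\ \le\ 1+\frac{m}{(\sqrt{m+1}-\sqrt2)^2}.$$

The upper limit is $+\infty$ for $m=1$. Outside this range there is a counterexample on an unweighted tree.

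*Proof.* See Appendix C. ∎

**Remark 4.** The constant 2 is already visible for isotropic ridge regression. There the error is a sum of terms proportional to $(1+tz)/(1+z)^2$ [4, Lemma 1], and these decrease in $z\ge0$ exactly when $t\le2$.

For a general quadratic regulariser, however, vertex-wise monotonicity can fail at every $t\ne1$. Take $\mu=1$, $\mathcal S=\{1\}$, $v=2$ and

$$C_{\mathcal S}=\frac14\begin{pmatrix}2&1&1\\1&2&\eta\\1&\eta&2\end{pmatrix}.$$

For small $\eta\ne0$, the matrix $C_{\mathcal S}^{-1}-\Pi_{\mathcal S}$ is positive definite. Use it in place of $L$ in both the regulariser and the signal model. Formula (4) still holds, and $D_3=-1/(2\eta)+O(1)$ is unbounded in both directions.

#### 3) Asymptotics

A counterexample with $t$ just below one needs an exponentially large graph.

**Theorem 4.** Assume the smooth model.

**(a)** GLR is monotone on every $N$-vertex graph if $1-\dfrac{2}{10+\ln N}\le t\le2$.

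**(b)** Fix $K>2$. For all large $N$ there are an unweighted $N$-vertex tree and a parameter $\mu$ for which GLR is not monotone at any $t\le1-K/\ln N$.

*Proof Sketch.* Lemma 2 bounds the weighted average of $-D_i$ by a constant plus half the entropy of the weights $c_i^2/\|c\|^2$. A path with many leaves at one end matches this bound. The full proof is in Appendix D. ∎

### E. Bandlimited signals

We now take the model of [1] and its comparison of a subset with full observation.

#### 1) Characterisation

**Theorem 5.** Assume the $k$-bandlimited model, and let $|\mathcal S|=m<N$.

**(a)** For every graph and all $k,\mu,\sigma$,

$$\mathrm{MSE}_{\mathcal N}\le\frac{m(N-m+1)}{N}\,\mathrm{MSE}_{\mathcal S}.$$

For each $N,m,k$, this factor is the best possible over weighted graphs.

**(b)** If $\mathcal S$ is better than $\mathcal N$, then $\mu\lambda_2<\sqrt m-1$. On the unweighted complete graph this condition is also sufficient once the SNR is low enough.

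*Proof.* See Appendix E. ∎

For $m=\lceil\sqrt N\rceil$ on dense Erdős–Rényi graphs, [1, Proposition 3] covers values of $\mu\lambda_2$ up to $(1+o(1))N^{1/4}/\sqrt2$. By part (b), that range cannot be extended by more than a factor of $\sqrt2+o(1)$.

#### 2) Existence under optimal tuning

For smooth signals a good choice of $\mu$ removes the gain. For bandlimited signals there may be no such choice.

**Proposition 1.** Assume the $2$-bandlimited model. For every odd $N\ge5$ there are a weighted star, a set $\mathcal S$ and a noise level such that

$$\inf_{\mu>0}\mathrm{MSE}_{\mathcal N}>\frac N8\,\inf_{\mu>0}\mathrm{MSE}_{\mathcal S}.$$

*Proof.* See Appendix E. ∎

By Theorem 5(a), the ratio of these infima never exceeds $(N+1)^2/(4N)$. The example is therefore optimal up to a factor of $2+o(1)$.

## IV. Discussion

The non-monotonicity found in [1] has exact limits, and they differ greatly between the two signal models. For smooth signals the gain is bounded by a function of $\sigma^2/\mu$ alone, and there is no gain at all on the interval $[1,2]$. For bandlimited signals on weighted graphs it can grow linearly in $N$, even after tuning.

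The first result gives a simple rule. If the smooth model applies and $\sigma^2$ is known to within a factor of two, set $\mu$ to the lower estimate. Every further sample is then safe to use, at every vertex and under any sampling order fixed independently of the observations.

We have not treated least-squares reconstruction or correlated noise. It also remains open where the best constant in Proposition 1 lies between $1/8$ and $1/4$.

## Appendix A: Proof of Theorem 1

Write $W=W_{\mathcal T}$, $V=W_{\mathcal S}-W_{\mathcal T}$ and $A=L+W$. Let $a=C_{\mathcal T}\delta_i$ and $b=C_{\mathcal S}\delta_i$, so that

$$Aa=\delta_i,\qquad Ab=\delta_i-Vb.$$

By (P1), $0<b\le a$ entrywise. Put $\rho=b_i/a_i\in(0,1]$. Lemma 1 gives

$$e_{\mathcal T}(i)=a_i+(t-1)a^TWa,\qquad e_{\mathcal S}(i)=b_i+(t-1)\big(b^TWb+b^TVb\big).\tag{6}$$

### A. The case $t\ge1$

By Cauchy–Schwarz, $b_i^2=(b^TAa)^2\le(b^TAb)\,a_i$. Hence

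$$b^TVb=b_i-b^TAb\le a_i\rho(1-\rho).$$

Also $b^TWb\le a^TWa$, because $0<b\le a$. Substituting in (6),

$$e_{\mathcal S}(i)\le a_i\big[t\rho-(t-1)\rho^2\big]+(t-1)a^TWa.$$

The maximum of the bracket over $\rho\in[0,1]$ is $1$ if $t\le2$, and $t^2/(4(t-1))$ if $t>2$. In both cases it equals $\Psi(t)\ge1$, so $e_{\mathcal S}(i)\le\Psi(t)e_{\mathcal T}(i)$.

### B. The case $t<1$

The function $z\mapsto z+\frac t{1-t}\coth z$ on $(0,\infty)$ is minimised where $\sinh^2z=t/(1-t)$, that is, where $\tanh z=\sqrt t$. Its minimum value is $\Lambda$. Taking $z=\Lambda-\ell$ gives

$$(1-t)\,\ell\tanh(\Lambda-\ell)\le t\qquad\text{for }0\le\ell\le\Lambda.\tag{7}$$

Let $\kappa=\tanh\Lambda$ and $\ell=\operatorname{artanh}(\kappa\rho)\in(0,\Lambda]$. In Lemma 2 we have

$$q_j=(a_i-b_i)\mathbf 1_{\{j=i\}}-V_{jj}a_jb_j,$$

so the lemma applies with $o=i$, $h_o=\rho$ and $J=a_i(1-\rho)$. Choose $F(z)=\sqrt{1-\kappa^2z^2}$. Then

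$$\int_0^\rho F'(z)^2dz=\int_0^\rho\frac{\kappa^4z^2}{1-\kappa^2z^2}\,dz=\kappa\ell-\kappa^2\rho,$$

and (3) becomes

$$
\begin{aligned}
a^TWa-\kappa^2b^TWb&\le a_i\big[1-\kappa^2\rho^2+(1-\rho)(\kappa\ell-\kappa^2\rho)\big]\\
&=a_i\big[1-\kappa^2\rho+\kappa(1-\rho)\ell\big].
\end{aligned}
$$

The addition formula gives $\tanh(\Lambda-\ell)=\kappa(1-\rho)/(1-\kappa^2\rho)$. Using (6) and $b^TVb\ge0$,

$$
\begin{aligned}
e_{\mathcal T}(i)-\kappa^2e_{\mathcal S}(i)&\ge a_i(1-\kappa^2\rho)-(1-t)\big(a^TWa-\kappa^2b^TWb\big)\\
&\ge a_i(1-\kappa^2\rho)\big[t-(1-t)\,\ell\tanh(\Lambda-\ell)\big].
\end{aligned}
$$

This is non-negative by (7). Since $\kappa^{-2}=\Psi(t)$, the proof is complete. ∎

## Appendix B: Proof of Theorem 2

### A. Trees

Let $\ell=\sqrt t/(1-t)$. For a large integer $n$, put $\mu=n^2$ and $M=\lfloor\ell n\rfloor$. Take the path $0,1,\dots,M$. Attach $\lfloor n/\sqrt t\rfloor$ leaves to vertex $0$ and $n^2$ leaves to vertex $M$. Let $\mathcal S$ contain all these vertices, and let $\mathcal T$ omit the leaves at $M$.

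Fix $s\in(\frac12,\frac32)$. For $W\in\{W_{\mathcal T},W_{\mathcal S}\}$ we solve $(L+sW)a=\delta_0$, so that $g(s)=a_0$.

Eliminating a sampled leaf contributes a term $s/(n^2+s)$ to the diagonal entry of its neighbour in the path system. An unsampled leaf contributes nothing. The total contribution at $M$ is therefore $\chi=0$ for $\mathcal T$, and $\chi=n^2s/(n^2+s)$ for $\mathcal S$.

Define $\alpha>0$ by $2\cosh\alpha=2+s/n^2$, so that $n\alpha\to\sqrt s$. With the convention $a_{M+1}=(1-\chi)a_M$, the equations at $1,\dots,M$ read $a_{j-1}+a_{j+1}=2a_j\cosh\alpha$. Thus

$$a_j\ \propto\ \cosh\big((M+\tfrac12-j)\alpha\big)+B\sinh\big((M+\tfrac12-j)\alpha\big),\qquad B=\frac{\chi\coth(\alpha/2)}{2-\chi}.$$

For $\mathcal T$ we have $B=0$, and for $\mathcal S$ we have $B\to\infty$. It follows that

$$n(1-a_1/a_0)\to\sqrt s\,\theta(\ell\sqrt s),$$

where $\theta=\tanh$ for $\mathcal T$ and $\theta=\coth$ for $\mathcal S$. The equation at vertex $0$ is

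$$\frac1{a_0}=1-\frac{a_1}{a_0}+\frac s{n^2}+\Big\lfloor\frac n{\sqrt t}\Big\rfloor\frac s{n^2+s}.$$

Hence $g(s)/n\to1/\phi(s)$, where

$$\phi(s)=\frac s{\sqrt t}+\sqrt s\,\theta(\ell\sqrt s).$$

Each $g$ is convex, since $g''(s)=2a^TW(L+sW)^{-1}Wa\ge0$. The limit is differentiable, so the derivatives at $s=1$ converge too. By (2),

$$\frac{e(0)}n\to\frac{\phi(1)-(1-t)\phi'(1)}{\phi(1)^2}.$$

Write $\vartheta=\theta(\ell)$. Both choices of $\theta$ satisfy $\theta'=1-\theta^2$, so

$$\phi(1)=\frac{1+\vartheta\sqrt t}{\sqrt t},\qquad\phi'(1)=\frac1{\sqrt t}+\frac\vartheta2+\frac\ell2(1-\vartheta^2).$$

Using $(1-t)\ell=\sqrt t$, the numerator factorises as $\frac12(\vartheta+\sqrt t)(1+\vartheta\sqrt t)$. Therefore

$$\frac{e(0)}n\to\frac t2\cdot\frac{\vartheta+\sqrt t}{1+\vartheta\sqrt t}=\frac t2\,\theta\big(\ell+\operatorname{artanh}\sqrt t\big)=\frac t2\,\theta(\Lambda).$$

Finally, attach further unsampled leaves to vertex $0$. By Lemma 1, as their number grows the gain tends to $(e_{\mathcal S}(0)+1)/(e_{\mathcal T}(0)+1)$. As $n\to\infty$, this tends to $\coth\Lambda/\tanh\Lambda=\Psi(t)$. ∎

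### B. Erdős–Rényi graphs

Put $\lambda=Np$. For fixed $p$, both $\lambda_2/\lambda$ and $\lambda_N/\lambda$ tend to one in probability [13]. In particular, the graph is connected with probability tending to one. Since $1/(\mu\lambda)=(t-2)/t$,

$$\mathrm{MSE}_{\mathcal N}=\sum_{j=1}^N\frac{\lambda_j+t/\mu}{(\lambda_j+1/\mu)^2}=(1+o(1))\frac N\lambda\cdot\frac{t^2}{4(t-1)}.$$

Let $|\mathcal T|=m$, and let $\nu_1\le\dots\le\nu_N$ be the eigenvalues of $L+W_{\mathcal T}$. For $j\ge2$ we have $\nu_j\ge\lambda_2$.

To bound $\nu_1$, write $f=\bar f\mathbf 1+f^\perp$ with $f^\perp\perp\mathbf 1$. Then $m\bar f^2\le2\|\Pi_{\mathcal T}f\|^2+2\|f^\perp\|^2$, so

$$\|f\|^2\le\frac{3N}m\big(\|\Pi_{\mathcal T}f\|^2+\|f^\perp\|^2\big)\le\frac{3N}m\max(\mu,\lambda_2^{-1})\,f^T(L+W_{\mathcal T})f.$$

Thus $1/\nu_1=o(N/\lambda)$, and $\operatorname{tr}C_{\mathcal T}\le(1+o(1))N/\lambda$.

The matrix $C_{\mathcal T}W_{\mathcal T}C_{\mathcal T}$ has rank $m$. By (P4), its trace is at most $\sum_{j\le m}1/\nu_j=o(N/\lambda)$. Lemma 1 now gives $\mathrm{MSE}_{\mathcal T}\le(1+o(1))N/\lambda$, uniformly in $\mathcal T$. The gain is therefore at least $\Psi(t)-o(1)$, and it is at most $\Psi(t)$ by Theorem 1. ∎

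## Appendix C: Proofs of Lemma 3 and Theorem 3

### A. Proof of Lemma 3

Let $c(s)=(L+sW_{\mathcal S})^{-1}\delta_v$, so that $c(1)=c$ and $c'(1)=-d$. By the Sherman–Morrison formula, adding $v$ lowers $g(s)$ by

$$G(s)=\frac{c_i(s)^2}{\mu/s+c_v(s)}.$$

By (2), the error at $i$ changes by $-G(1)+(t-1)G'(1)$. Since $G'(1)/G(1)=D_i$, this proves (4).

Write $C=C_{\mathcal S}$, so that $d_i=\mu^{-1}\sum_{j\in\mathcal S}C_{ij}C_{jv}$. By (P3) and (P2), each product $C_{ij}C_{jv}$ in this sum is at most $c_iC_{jj}\le c_i\mu$. Hence $d_i\le mc_i$, which gives the lower bound in (5).

Property (P3) also gives $C_{ij}\ge c_ic_j/c_v$. Hence $d_i/c_i\ge d_v/c_v$, and so $D_i\le D_v$. By (P2) and Cauchy–Schwarz,

$$d_v=\frac1\mu\sum_{j\in\mathcal S}c_j^2\ge\frac\mu m.$$

For fixed $c_v$, the quantity $D_v$ is decreasing in $d_v$. With $z=c_v/\mu$ we obtain

$$mD_v\le\frac{m+1}{1+z}-\frac2z\le(\sqrt{m+1}-\sqrt2)^2.\tag{8}$$

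The last step is the inequality $(X+Y)^2/(1+z)\le X^2+Y^2/z$, with $X=\sqrt{m+1}-\sqrt2$ and $Y=\sqrt2$. ∎

### B. Proof of Theorem 3

Within the stated range, (5) gives $(t-1)D_i\le1$ for every $i$, so no error increases. Outside it, Lemma 1 shows that it suffices to find an unweighted tree on which the error increases at one vertex.

*Upper end.* Let $m\ge2$. Take a star with centre $v$ and $m$ sampled leaves. By symmetry and (P2), $c_j=\mu/m$ at each leaf. Hence $d_v=\mu/m$, and the equation at a leaf gives $z=(1+1/\mu)/m$.

The number $\sqrt2/(\sqrt{m+1}-\sqrt2)$ exceeds $1/m$, so we can choose $\mu$ to make $z$ equal to it. Both inequalities in (8) are then equalities. Thus $(t-1)D_v>1$ for every $t$ above the range.

*Lower end.* Take the path $1,\dots,m+1$, with $\mathcal S=\{1,\dots,m\}$ and $v=m+1$. Define $\alpha>0$ by $4\sinh^2(\alpha/2)=s/\mu$. Direct substitution shows that

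$$c_j(s)=\frac{\cosh((j-\frac12)\alpha)}{2\sinh(\alpha/2)\sinh(m\alpha)}.$$

In particular, $c_1(s)=\coth(\alpha/2)/(2\sinh m\alpha)$. At $s=1$ we have $d\alpha/ds=\tanh(\alpha/2)$, and therefore

$$\frac{d_1}{c_1}=-\frac{c_1'(1)}{c_1(1)}\ge m\tanh(\alpha/2),\qquad c_j\le e^{m\alpha}c_1\quad\text{for all }j.\tag{9}$$

Also $c_v=c_m+1\ge1$, and $d_v\le\mu$ by (P2). Thus $D_1\le2\mu-2m\tanh(\alpha/2)$, and this bound tends to $-2m$ as $\mu\to0$. If $t<1-1/(2m)$, then $(t-1)D_1>1$ for small $\mu$. ∎

## Appendix D: Proof of Theorem 4

### A. Monotonicity

Theorem 1 covers $1\le t\le2$, so let $t<1$. It suffices to add one vertex $v$ to a set $\mathcal S$. We use the notation of Lemma 3, with $W=W_{\mathcal S}$ and $Z=\|c\|^2$.

Fix a vertex $i$, and apply Lemma 2 with $a=C_{\mathcal S}\delta_i$ and $b=c$. Since $a_v=c_i$, we have $q=c_i(\delta_v-\delta_i)$. We may therefore take $o=v$ and $J=c_i$. Set

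$$\eta_1=\frac{c_i}\mu,\qquad\eta_2=\frac Z{\mu c_i}\ge\eta_1,\qquad F(z)=\min\Big\{\frac z{\sqrt{\eta_1}},\ \sqrt z,\ \sqrt{\eta_2}\Big\}.$$

Checking the three ranges of $z$ gives

$$F(z)^2\le z\le F(z)^2+\frac{\eta_1}4+\frac{z^2}{4\eta_2},\qquad\int_0^\infty F'^2=1+\frac14\ln\frac Z{c_i^2}.$$

We also have $a_iF(h_i)^2\le c_i$ and $b^TWb\le Z/\mu$, while $a^TWa\le\mu$ by (P2). Hence (3) yields

$$
\begin{aligned}
d_i=\sum_jW_{jj}a_j^2h_j&\le c_i+c_i\Big(1+\frac14\ln\frac Z{c_i^2}\Big)+\frac{\eta_1}4a^TWa+\frac{b^TWb}{4\eta_2}\\
&\le c_i\Big(\frac52+\frac14\ln\frac Z{c_i^2}\Big).
\end{aligned}
$$

So $-D_i\le5+\frac12\ln(Z/c_i^2)$. The probability vector $(c_i^2/Z)_i$ has entropy at most $\ln N$. Summing (4) over $i$ gives

$$\mathrm{MSE}_{\mathcal S\cup\{v\}}-\mathrm{MSE}_{\mathcal S}\le\frac Z{\mu+c_v}\Big[(1-t)\Big(5+\frac12\ln N\Big)-1\Big]\le0.\qquad∎$$

### B. The matching example

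Since $K>2$, we can fix a small $\alpha>0$ and a number $\zeta\in(0,1)$ with $K\zeta\tanh(\alpha/2)>\alpha$. Take the path of Appendix C with

$$\mu=\frac1{4\sinh^2(\alpha/2)},\qquad m=\Big\lfloor\frac{\zeta\ln N}{2\alpha}\Big\rfloor,$$

and attach $N-m-1$ unsampled leaves to vertex $1$.

By (P4), $d_v\le c_v$, so (9) gives $D_1\le1-2m\tanh(\alpha/2)$. For large $N$ and all $t\le1-K/\ln N$, the bracket in (4) at vertex $1$ is thus at least some constant $\eta>0$. By Lemma 1, the error at each new leaf changes by the same amount as at vertex $1$.

At every path vertex, $D_j\le1$, so the bracket is at least $-2$. Also $c_j^2\le N^\zeta c_1^2$ by (9). Adding $v$ therefore changes the MSE by at least

$$\frac{c_1^2}{\mu+c_v}\big[\eta(N-m-1)-2(m+1)N^\zeta\big],$$

which is positive for large $N$. ∎

## Appendix E: Proofs for Bandlimited Signals

As in [1], write $\mathrm{MSE}_{\mathcal S}=\xi_1(\mathcal S)+\sigma^2\xi_2(\mathcal S)$. By (1),

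$$\xi_1(\mathcal S)=\sum_{j\le k}\lambda_j^2\|C_{\mathcal S}u_j\|^2,\qquad\xi_2(\mathcal S)=\|C_{\mathcal S}W_{\mathcal S}\|_F^2.$$

### A. Proof of Theorem 5

Since $C_{\mathcal S}\succeq C_{\mathcal N}$,

$$\|C_{\mathcal S}u_j\|\ge u_j^TC_{\mathcal S}u_j\ge u_j^TC_{\mathcal N}u_j=\|C_{\mathcal N}u_j\|.$$

Thus $\xi_1(\mathcal S)\ge\xi_1(\mathcal N)$, a fact already proved in [1].

Let $\beta_j=(1+\mu\lambda_j)^{-1}$, so that $\xi_2(\mathcal N)=\sum_j\beta_j^2$. Let $H$ be the principal submatrix of $C_{\mathcal S}/\mu$ on $\mathcal S$. It is symmetric and stochastic, and it dominates the corresponding submatrix of $(I+\mu L)^{-1}$ in the semidefinite order. By Cauchy interlacing, its $j$th largest eigenvalue is at least $\beta_{j+N-m}$.

We evaluate $\xi_2(\mathcal S)$ in an orthonormal eigenbasis of $H$. The constant vector contributes $N/m$ by (P2). Every other eigenvector contributes at least the square of its eigenvalue. Hence

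$$\xi_2(\mathcal S)\ge\frac Nm+Q,\qquad Q=\sum_{j=N-m+2}^N\beta_j^2.\tag{10}$$

*Part (a).* We have $\xi_2(\mathcal N)\le N-m+1+Q$ and $m(N-m+1)/N\ge1$. The inequality now follows from (10) and the bias comparison.

For sharpness, take $\mu=1$ and a path whose first $m-1$ edges have weight $w$ and whose remaining edges have weight $1/w$. Let $\mathcal S$ be its first $m$ vertices, and let $w\to\infty$.

The vectors that are constant on $\mathcal S$ form a space of dimension $N-m+1$ on which the form $f^TLf$ tends to zero. So $\liminf\xi_2(\mathcal N)\ge N-m+1$. The reconstruction from $\mathcal S$ tends to the sample mean on $\mathcal S$, and the unsampled vertices copy vertex $m$. So $\xi_2(\mathcal S)\to N/m$. For each $w$, the gain tends to $\xi_2(\mathcal N)/\xi_2(\mathcal S)$ as $\sigma\to\infty$, which proves sharpness.

*Part (b).* If $\mathcal S$ is better than $\mathcal N$, the bias comparison forces $\xi_2(\mathcal N)>\xi_2(\mathcal S)$. By (10),

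$$\xi_2(\mathcal N)-\xi_2(\mathcal S)\le(N-m)\Big(\beta_2^2-\frac1m\Big).\tag{11}$$

Hence $\beta_2^2>1/m$, which is the stated condition.

On the complete graph, $\beta_2=\dots=\beta_N$. Moreover, every zero-sum vector supported on $\mathcal S$ is an eigenvector of $C_{\mathcal S}W_{\mathcal S}$ with eigenvalue $\beta_2$. So (11) is an equality, and the condition is sufficient for large $\sigma$. ∎

### B. Proof of Proposition 1

Write $N=2n+3$, and let $\sigma\to0$ with $n$ fixed. Take a star with:

- two leaves, labelled $1$ and $2$, on edges of weight $1$;
- $n$ leaves on edges of weight $2$;
- $n$ leaves on edges of weight $\sigma^{-4}$.

Deleting the row and column of the centre from $L$ leaves the diagonal matrix of these weights. Interlacing then gives $\lambda_2=1$ and $\lambda_{n+2}\le2$.

An eigenvector with eigenvalue $1$ must vanish at the centre, and hence outside $\{1,2\}$. So this eigenvalue is simple, and we may take $u_2=(\delta_1-\delta_2)/\sqrt2$. For every sample set containing $1$ and $2$, it follows that $\xi_1=\mu^2/(1+\mu)^2$.

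Consider full observation. If $\mu\ge\sqrt\sigma$, then $\xi_1\ge\sigma/(1+\sqrt\sigma)^2$. Otherwise $\xi_2\ge(n+2)/(1+2\sqrt\sigma)^2$. Therefore

$$\inf_\mu\mathrm{MSE}_{\mathcal N}\ge(1-o(1))(n+2)\sigma^2.$$

Now let $\mathcal S$ omit the leaves of weight $2$, and take $\mu=\sigma^2$. The bias is $O(\sigma^4)$. In the GLR objective, the penalty on the edges of weight $1$ tends to zero and the penalty on the heaviest edges tends to infinity. The omitted leaves copy the centre.

In the limit, the reconstruction keeps $y_1$ and $y_2$, and assigns the mean of the other $n+1$ observations to the remaining $2n+1$ vertices. Thus

$$\frac{\mathrm{MSE}_{\mathcal S}}{\sigma^2}\to2+\frac{2n+1}{n+1}<4.$$

For small $\sigma$, the ratio of the two infima exceeds $(n+2)/4>N/8$. ∎
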